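# When Does Imputation Identify the Topology? A Threshold for EM on Streams with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector autoregressive (VAR) topologies are often estimated from incomplete streams by reconstructing the missing samples with the current model and then refitting the model. This paper studies when the exact form of that loop, the expectation-maximization (EM) algorithm, finds the true topology. Let $N$ be the number of nodes, $\delta$ the probability that a sample is missing, and $\kappa$ the condition number of the spectrum. If $\delta N$ is small, EM converges geometrically from every initialization, for every stable model. If $\delta\kappa$ is small relative to the memory of the process, it converges from mean imputation and from suitable warm starts, in any dimension. These conditions have the right order: once $\delta\min\{N,\kappa\}$ exceeds a constant, the likelihood can have a spurious local maximum even with infinite data. EM started at the exact previous topology then keeps a deleted edge forever. Finally, for every sufficiently small $\delta>0$, there is a correctly specified model on which EM started from mean imputation is inconsistent.

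## I. Introduction

A causality graph summarizes which time series help to predict which others. When samples are lost, the graph and the signals are usually estimated together: the graph fills the gaps, and the filled record updates the graph. A wrong graph can then produce reconstructions that confirm it.

Zaman, Lopez-Ramos and Beferull-Lozano [1], building on [2], designed online algorithms of this kind and bounded the dynamic regret of one of them. Their bound takes the reconstruction error as an input. They left open the conditions under which such a loop identifies the parameters and signals, and suggested Kalman smoothing as a next step. Refitting with the exact smoothed moments is the EM algorithm [3] of Shumway and Stoffer [4].

Classical EM theory gives convergence to stationary points [5]. Statistical guarantees, for missing covariates [6] and for VAR models with measurement error [7], require an initialization near the truth. Estimators based on corrected moments are consistent [8]–[10], but they do not feed reconstructions back into the fit.

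Regarding the likelihood itself, the infinite-data likelihood of a completely observed scalar ARMA process has no spurious maxima [11]. Finite incomplete Gaussian samples can have them [12], and so can infinite samples from Gaussian mixtures [13]. To the best of our knowledge, neither global convergence nor spurious infinite-data maxima have been established for VAR processes with randomly missing entries.

The contributions are:

- **C1.** Global geometric convergence when $\delta N$ is small, with no assumption on conditioning or stability margin (Theorem 1).
- **C2.** A dimension-free guarantee when $\delta\kappa$ is small (Theorem 2).
- **C3.** At every missing rate, a topology change from which EM never recovers. It shows that the threshold has order $\delta\min\{N,\kappa\}\asymp1$ (Theorem 3 and Corollary 2).
- **C4.** Inconsistency of EM from its standard initialization at arbitrarily small missing rates (Theorem 4).

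Sec. II states the model and Sec. III the algorithm. Sec. IV proves the convergence results, Sec. V proves the failure results, and Sec. VI concludes.

**Notation.** $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. The operator $\operatorname{diag}(\cdot)$ keeps the diagonal of a matrix. Divergence means Kullback–Leibler divergence.

## II. Model and Problem Formulation

Consider $N$ time series obeying
$$
y[t]=\sum_{p=1}^P A_p\,y[t-p]+u[t],\qquad u[t]\ \text{i.i.d. }\mathcal N(0,Q).
$$
There is an edge from $j$ to $i$ if some $A_p$ has a nonzero $(i,j)$ entry. Let $\Theta$ be the set of all $\theta=(A_1,\dots,A_P,Q)$ with $Q\succ0$, stable or not. The following is assumed throughout.

**A1.** The process is stationary with a stable parameter $\theta^*$. Each entry $y_n[t]$ is received with probability $\rho=1-\delta\in(0,1)$, independently of everything else. The mask is known and received entries are exact.

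This is the observation model of [1] without sensor noise, so any failure is caused by missing data alone.

Call $y[t]$ a *snapshot* and $w[t]=(y[t];\dots;y[t-P])$ a *window*. Let $\mathcal C$ be the set of positive definite block-Toeplitz matrices of size $N(P+1)$. With $B=[I,-A_1,\dots,-A_P]$, define
$$
J(\theta;C)=\tfrac12\log\det Q+\tfrac12\operatorname{tr}(Q^{-1}BCB^\top).
$$
For $C\in\mathcal C$, the unique minimizer $\theta(C)$ is the Yule–Walker solution. It is stable, depends continuously on $C$, and has window covariance $C$ [14]. We therefore identify stable models with elements of $\mathcal C$. Writing $C^*$ for the true window covariance, we measure error by
$$
d(C)=\|C^{*-1/2}(C-C^*)C^{*-1/2}\|.
$$
If $d(C)\to0$, the coefficients converge to the true ones, and the conditional-mean reconstructions converge to the optimal ones.

**Remark 1.** The reconstruction rule of [1] is too coarse for exact identification. It sets $\hat y_n=p_n+U_n(y_n-p_n)$, where $p_n$ is the prediction from past reconstructions. The gain $U_n\in[0,1]$ depends on the current mask and vanishes exactly when the entry is missing. Take $P=1$, $Q=I$, and unit edges $1\to2$, $1\to3$, $2\to4$. At the true coefficients,
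$$
\mathbb E\big[(y_4[t]-p_4[t])\hat y_3[t-1]\big]=\mathbb E[1-U_2]\,\mathbb E[U_1(1-U_1)]+\mathbb E[(1-U_2)U_3]\,\mathbb E[(1-U_1)^2]>0.
$$
The mean unpenalized gradient step thus creates the false edge $3\to4$. EM does not have this bias, because the truth is always a fixed point of its infinite-data iteration.

## III. Signal Reconstruction and Topology Refitting

Call $t$ a *renewal* if $y[t-P+1],\dots,y[t]$ are completely received. Consecutive renewals $t_0<t_1$ delimit a *segment* $y[t_0-P+1],\dots,y[t_1]$, which contains $\ell=t_1-t_0$ windows. Each window lies in exactly one segment, and it is complete exactly when $\ell=1$. By the Markov property, smoothing can be done separately on each segment. Define
$$
\Psi_t(C)=\mathbb E_{\theta(C)}\big[w[t]w[t]^\top\mid\text{received entries of its segment}\big],\qquad \Phi(C)=\mathbb E\,\Psi_0(C),
$$
where the outer expectation is under A1. Stationarity makes $\Phi(C)$ block-Toeplitz, and the complete windows give
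$$
\Phi(C)\succeq\pi C^*,\qquad \pi=\rho^{N(P+1)}.\tag{1}
$$

A record of length $T$ is trimmed to whole segments and its two ends are joined. This adds $P$ complete windows. Let $\Phi_T(C)$ be the average smoothed second moment over all windows. Joining the ends makes it block-Toeplitz.

> **Procedure 1 (EM).** Given $C_0\in\mathcal C$ and $\alpha\in(0,1]$, repeat for $k=0,1,\dots$:
>
> 1. Fit the model $\theta_k=\theta(C_k)$.
> 2. Smooth the record under $\theta_k$.
> 3. Set $C_{k+1}=(1-\alpha)C_k+\alpha\Phi_T(C_k)$.

*Population EM* uses $\Phi$ in place of $\Phi_T$. The choice $\alpha=1$ is ordinary EM. For $\alpha<1$, the population recursion is the mean dynamics of online EM [15] with forgetting factor $1-\alpha$. The *mean-imputation start* is $C_0=\operatorname{diag}(C^*)$, with sample variances used for a finite record.

For each segment, let $\Lambda(\theta)$ be the log-likelihood ratio of $\theta^*$ to $\theta$ for its received entries, given its first $P$ snapshots. Sum these ratios, add those of the $P$ joining windows, and divide by the number of windows. Call the result $F_T(\theta)$. Let $F(\theta)=\mathbb E[\Lambda(\theta)/\ell]$, evaluated on the segment containing $w[0]$. Local minima of $F$ are local maxima of the infinite-data likelihood.

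**Lemma 1.**

(a) Almost surely, $\Phi_T\to\Phi$ and $F_T\to F$ uniformly on compact subsets of $\mathcal C$ and $\Theta$. The limits are continuous. The function $F$ is nonnegative, has compact sublevel sets, and vanishes only at $\theta^*$.

(b) On the line segment from $C$ to $\Phi(C)$, the value of $F$ is at most $F(\theta(C))$, with equality only at $C$. The same holds for $F_T$ and $\Phi_T$.

(c) Let $\mathcal H\subset\Theta$ be a hyperplane, and let $\theta^\circ$ be stable with $F(\theta^\circ)<\inf_{\mathcal H}F$. Then $F$ has a local minimum on the same side of $\mathcal H$ as $\theta^\circ$. Population EM started in a neighborhood of $\theta^\circ$ stays on that side. Almost surely, both statements also hold for $F_T$ and Procedure 1 for all large $T$.

*Proof.* See Appendix A. ∎

## IV. Performance Analysis: Convergence

Two lemmas are needed. The first bounds the error after one reconstruction step by the product of the missing information and the current model error.

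**Lemma 2.** Let $y\sim\mathcal N(0,\Sigma^*)$, and let an independent random set $M$ of its coordinates be missing. Let $\Sigma^+$ be the expected second moment obtained by smoothing under $\mathcal N(0,K^{-1})$. Let $R$ be $(K_{MM})^{-1}$ padded with zeros, and put
$$
\Delta=\Sigma^{*1/2}K\Sigma^{*1/2}-I,\qquad \|X\|_*=\|\Sigma^{*-1/2}X\Sigma^{*-1/2}\|.
$$
Then
$$
\|\Sigma^+-\Sigma^*\|_*\le3\,\|\mathbb ER\|_*\,\|\Delta\|.
$$
The same bound holds for positive operators on $\ell^2$ that are bounded and have bounded inverses.

*Proof.* The smoother has mean $y-RKy$ and covariance $R$. Change coordinates so that $\Sigma^*=I$ and $K=I+\Delta$. The identity $RKR=R$ is preserved, and it gives
$$
(I-RK)(I-KR)+R-I=-R\Delta-\Delta R+RK\Delta R.
$$
Since $K$ and $\Delta$ commute, $\pm RK\Delta R\preceq\|\Delta\|RKR=\|\Delta\|R$. Taking expectations proves the claim. ∎

The second lemma transfers errors from windows to longer stretches. For a given stretch of time, let $\Sigma_C$ and $K_C$ be the covariance and precision under $\theta(C)$. Let $\Sigma^*$ and $K^*$ be the true ones. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $C^{*-1/2}CC^{*-1/2}$, and define
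$$
\gamma=\max_\pm|\lambda_\pm^{-1}-1|,\qquad \mu=\sum_{t\in\mathbb Z}\big\|C^{*-1/2}\,\mathbb E[w[t]w[0]^\top]\,C^{*-1/2}\big\|.
$$
The number $\mu\ge1$ measures the memory of the true process.

**Lemma 3.** Take $K=K_C$ in Lemma 2. On a stretch with $\ell$ windows, $\|\Delta\|\le2\ell\gamma$ and $\Sigma_C\preceq\ell\lambda_+\Sigma^*$. On the whole time axis, $\|\Delta\|\le2\mu\gamma$.

*Proof.* Let $E_t$ select window $t$, and let $\bar E_t$ select its overlap with the preceding window. Let $\bar C$ be the covariance of that overlap. The Markov factorization gives the clique–separator formula [16]
$$
K_C=\sum_{\text{windows}}E_t^\top C^{-1}E_t-\sum_{\text{overlaps}}\bar E_t^\top\bar C^{-1}\bar E_t.
$$
We have $\pm(C^{-1}-C^{*-1})\preceq\gamma C^{*-1}$, and likewise for $\bar C$. A marginal precision, padded with zeros, is dominated by the joint precision. Hence
$$
\pm(K_C-K^*)\preceq2\gamma D,\qquad D=\sum_tE_t^\top C^{*-1}E_t.
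$$
With $\ell$ windows, $D\preceq\ell K^*$, and
$$
K^*\preceq D\preceq\lambda_+\sum_tE_t^\top C^{-1}E_t\preceq\ell\lambda_+K_C.
$$
On the whole axis, $\|\Sigma^{*1/2}D\Sigma^{*1/2}\|$ equals the norm of the covariance operator of $(C^{*-1/2}w[t])_t$, which is at most $\mu$. ∎

**Theorem 1 (global convergence).** Suppose that
$$
\vartheta:=20(P+1)^3\,\delta N<1.
$$
For every stable $\theta^*$ and every $C_0\in\mathcal C$, population EM satisfies
$$
d(C_{k+1})\le\big(1-\alpha(1-\vartheta)\big)\,d(C_k)\qquad\text{for all }k\ge1/\alpha.
$$
Moreover, $\theta^*$ is the only stable local minimum of $F$.

*Proof.* A snapshot is incomplete with probability $p\le\delta N$. The hypothesis gives $Pp\le1/160$ and $\pi\ge79/80$. By (1),
$$
C_k\succeq\big(1-(1-\alpha)^k\big)\pi C^*\succeq C^*/2\qquad\text{for }k\ge1/\alpha.
$$
Since $d$ is convex, it suffices to prove $d(\Phi(C))\le\vartheta\,d(C)$ whenever $\lambda_-\ge1/2$.

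Write $d=d(C)$. Then $\lambda_+|\lambda_+^{-1}-1|\le d$, and
$$
\lambda_+|\lambda_-^{-1}-1|\le(1+d)\min\{1,2d\}\le3d.
$$
Thus $\lambda_+\gamma\le3d$.

Condition on the mask and consider the segment containing $w[0]$. If $\ell=1$, the mean of $\Psi_0(C)$ is $C^*$. Otherwise, apply Lemmas 2 and 3 with $R\preceq\Sigma_C$. The relative error on the segment, and hence on its window $w[0]$, is at most $3\cdot\ell\lambda_+\cdot2\ell\gamma\le18\ell^2d$.

If the segment has $j\ge1$ incomplete snapshots, consecutive ones are at most $P$ apart, so $\ell\le jP+1$. There are at most $jP+1$ positions for the first of them and $P^{j-1}$ choices for the gaps. Therefore
$$
\mathbb E[\ell^2\mathbb 1\{\ell\ge2\}]\le\sum_{j\ge1}(jP+1)^3P^{j-1}p^j\le(P+1)^3p\sum_{j\ge1}j^3(Pp)^{j-1}\le1.1(P+1)^3p.
$$
This proves the contraction. By Lemma 1(b), a stable local minimum is a fixed point of $\Phi$, so it equals $\theta^*$. ∎

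In large networks, complete snapshots are rare. The next result replaces $N$ by a condition number. All operators now refer to the whole time axis, so $\|\Sigma^*\|\|K^*\|$ is the ratio of the extreme eigenvalues of the spectral density.

**A2.** There are $\kappa,\beta\ge1$ such that $\|\Sigma^*\|\|K^*\|\le\kappa$ and one of the following holds:

- $C_0$ is the mean-imputation start; or
- $C_0\succeq C^*/\beta$ and $\|\Sigma_{C_0}\|\|K^*\|\le\kappa$.

**Theorem 2 (dimension-free convergence).** Under A2, suppose that $48\beta\mu^2\,\delta\kappa\le1$. Then population EM with $\alpha=1$ satisfies
$$
d(C_k)\le\frac{(24\mu\,\delta\kappa)^{k-1}}{8\mu}\le\frac{2^{-(k-1)}}{8\mu}\qquad\text{for all }k\ge1.
$$

*Proof.* The operator $K_C$ has bandwidth $P$, so its restriction to the missing entries is block diagonal across segments. Consequently, $\Phi(C)$ is a window block of the operator $\Sigma^+$ in Lemma 2. Also, $R$ is at most $\|\Sigma_C\|$ times the projection onto the missing entries, so $\mathbb ER\preceq\delta\|\Sigma_C\|I$. Lemmas 2 and 3 give
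$$
d(\Phi(C))\le6\mu\gamma\,\delta\,\|\Sigma_C\|\|K^*\|.\tag{2}
$$

From the mean-imputation start,
$$
C_1=\rho^2C^*+(1-\rho^2)\operatorname{diag}(C^*),\tag{3}
$$
so $d(C_1)\le2\delta\kappa$. From the other start, $\gamma\le\beta$, and (2) gives $d(C_1)\le6\beta\mu\delta\kappa$. In both cases $d(C_1)\le1/(8\mu)$.

Whenever $d=d(C)\le1/(8\mu)$, we have $\gamma\le2d$ and $\|\Delta\|\le4\mu d\le1/2$. Hence $\Sigma_C\preceq2\Sigma^*$, and (2) gives $d(\Phi(C))\le24\mu\delta\kappa\,d$. The result follows by induction. ∎

**Corollary 1.** Under either theorem, the iterates of Procedure 1 satisfy $\lim_{T\to\infty}\limsup_{k\to\infty}d(C_k)=0$ almost surely.

*Proof.* We use the population-to-sample argument of [6]. On the compact ball $\{d\le1/(8\mu)\}$, the population step multiplies $d$ by at most some $c<1$. By Lemma 1(a), the sample step differs from it there by at most $e_T\to0$. The same lemma shows that the sample iterates enter the ball for large $T$. They then remain in it, and $\limsup_kd(C_k)\le e_T/(1-c)$. ∎

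## V. Performance Analysis: Permanent Errors

The constructions hide one state variable in the small difference between a node and a normalized sum of many others. As in secret sharing [17], the difference is exposed accurately only when all the shares arrive. The model needs this variable to explain a visible delayed correlation, but receives little evidence about its sign. Changing the sign requires passing through models that cannot explain the correlation. That disconnected model sets can obstruct identification was pointed out by Brockett [18].

Let $P=1$ and $n=N-3$. Label the nodes $a,v,b$ and $1,\dots,n$. Write $s_i=y_i$ for the *shares*, and put $\bar s=n^{-1/2}\sum_is_i$. Call a model *layered* if the vectors
$$
Z[t]=\big(y_a[t-1],\ s[t],\ y_v[t],\ y_b[t+1]\big)
$$
are i.i.d. Take any nondegenerate centered Gaussian law for $Z$ under which $y_a$ and $y_b$ are independent given $(s,y_v)$. It defines a layered VAR(1) model, which is stable because its transition matrix $A$ is nilpotent.

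**Lemma 4.** Let $\theta^*$ be layered.

(a) If $\theta$ is layered, then $F(\theta)$ is at most the divergence between the laws of the received part of $Z[0]$ under $\theta^*$ and $\theta$, averaged over masks.

(b) Fix $c\in\mathbb R$ and $\sigma>0$. Let $y_{-v}$ denote all nodes except $v$, and let $\Xi^*$ be the true covariance of
$$
X[t]=\big(y_a[t-1],\ (c\,y_v[t]-y_b[t+1])/\sigma,\ y_{-v}[t]\big).
$$
Suppose that $\|\Xi^*\|\le L$. Suppose also that, for some $\eta\le L$, we have $\|\Xi-\Xi^*\|_F\ge\eta$ for every $\Xi\succ0$ under which the first two coordinates are independent given the rest. Then
$$
F(\theta)\ge\frac{\rho^3\eta^2}{64L^2}\qquad\text{for every }\theta\in\Theta\text{ with }A_{bv}=c.
$$

*Proof.* Let $D_T$ be the divergence between the laws of the masks and received entries at times $1,\dots,T$, given $y[0]$ and with $y[T]$ also revealed. It is a sum over segments. By data processing, a segment contributes between $0$ and a constant times its length. Revealing the endpoints changes only the two boundary segments, so $D_T=TF(\theta)+O(1)$.

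Part (a) follows because the divergence is additive over the independent vectors $Z[t]$, apart from boundedly many boundary terms.

For (b), apply the chain rule to disjoint blocks $\{t-2,\dots,t+1\}$, conditioning each block on everything observed before it. Under $\theta^*$, the vector $X[t]$ is independent of that past, so its conditional covariance is $\Xi^*$.

Under $\theta$, it is conditionally Gaussian with some covariance $\Xi\succ0$. Since $A_{bv}=c$, its second coordinate is a linear function of $y_{-v}[t]$ plus a fresh innovation. The first two coordinates are therefore independent given the rest, and $\|\Xi-\Xi^*\|_F\ge\eta$.

Let $S$ be the set of coordinates of $X[t]$ whose constituent entries are received, and put
$$
\xi=\|(\Xi-\Xi^*)_{SS}\|_F^2\,/\,\|\Xi-\Xi^*\|_F^2\in[0,1].
$$
Any two coordinates involve at most three entries, so $\mathbb E\xi\ge\rho^3$.

Let $\lambda_i$ be the eigenvalues of $\Xi_{SS}$ relative to $\Xi^*_{SS}$. Then $\sum_i(\lambda_i-1)^2\ge\xi\eta^2/L^2$. The divergence for $X_S$ is at least $\frac12\sum_i\varphi(\lambda_i)$, where
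$$
\varphi(\lambda)=\lambda^{-1}-1+\log\lambda=\int_1^\lambda\frac{x-1}{x^2}\,dx\ge\tfrac18\min\{1,(\lambda-1)^2\}.
$$
Each block thus contributes at least $\rho^3\eta^2/(16L^2)$. There are $T/4-O(1)$ blocks. ∎

A tracking algorithm starts from its estimate of the previous topology. The next theorem shows that even an exact estimate can be a permanent trap.

**Theorem 3 (a deleted edge is never removed).** Let $\rho\in(0,1)$ and $(N-6)\log(1/\rho)\ge11$; it suffices that $\delta(N-6)\ge11$. There are stable VAR(1) models $\theta^\circ$ and $\theta^*$, with $A^\circ_{bv}=2$ and $A^*_{bv}=0$, for which the following hold on data from $\theta^*$.

1. $F$ has a local minimum with $A_{bv}>1$.
2. For every $\alpha$, population EM started near $\theta^\circ$ has $A_{bv}>1$ at every iteration.
3. Almost surely, for all large $T$, the same is true of $F_T$ and Procedure 1.
4. The start $\theta^\circ$ satisfies A2 with $\beta=15$ and $\kappa=2\cdot10^6/(\delta\rho^3)$, and $\mu\le7$.

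For every order $P$, there is likewise a pair for which population EM started at $\theta^\circ$ never removes the edge.

*Proof.* Set $\varepsilon^2=10^{-5}\delta\rho^3$. Within one vector $Z$, let $y_a,s_1,\dots,s_n,u_v,u_b$ be independent standard normals, and define
$$
h=y_a+u_v,\qquad g=h-u_b,\qquad y_v=\bar s\pm\varepsilon h,\qquad y_b=y_v-\varepsilon g.
$$
The plus sign defines $\theta^*$ and gives $y_b=\bar s+\varepsilon u_b$. The minus sign defines $\theta^\circ$ and gives $y_b=2y_v-\bar s+\varepsilon u_b$. Both models are layered, with the stated edge weights.

*The barrier.* Apply Lemma 4(b) with $c=1$ and $\sigma=\varepsilon$. The second coordinate of $X$ is $g$, and
$$
\Xi^*=\begin{pmatrix}1&1\\1&3\end{pmatrix}\oplus I_{n+1}\oplus(1+\varepsilon^2).
$$
Thus $L=4$ is valid.

Conditional independence under $\Xi$ means $\Xi_{12}=\Xi_{1r}\Xi_{rr}^{-1}\Xi_{r2}$, where $r$ indexes the remaining coordinates. If $x=\|\Xi-\Xi^*\|_F<1/2$, the left side is at least $1-x>1/2$. The right side is at most $x^2/(1-x)<1/2$, a contradiction. Hence $\eta=1/2$ is valid, and
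$$
F(\theta)\ge\rho^3/4096\qquad\text{whenever }A_{bv}=1.\tag{4}
$$

*The old model lies below the barrier.* Use Lemma 4(a), and let $j$ be the number of missing shares.

On data from $\theta^*$, the standardized residuals of $\theta^\circ$ at $v$ and $b$ are $-(2y_a+u_v)$ and $u_b-2h$. The two covariance determinants agree. The divergence for a completely received $Z$ is therefore $(5-1)/2+(9-1)/2=6$. We use this bound when $j=0$.

When $j\ge1$, reveal $y_a,u_v,u_b,y_v$ in addition to the received shares. In both models, $y_b$ is the same function of these variables. Only the conditional law of $y_v$ differs. It has variance $j/n$, and its two means differ by $2\varepsilon h$. Since $\mathbb Eh^2=2$, the divergence is $4\varepsilon^2n/j$.

For binomial $j$,
$$
\mathbb E[(n/j)\mathbb 1\{j\ge1\}]\le2n\,\mathbb E[1/(j+1)]\le2/\delta.
$$
Consequently,
$$
F(\theta^\circ)\le6\rho^n+8\varepsilon^2/\delta\le(6e^{-11}+8\cdot10^{-5})\rho^3<\rho^3/5000.
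$$
Together with (4) and Lemma 1(c), this proves items 1–3.

*The constants in A2.* Under both models, $\|\operatorname{Cov}Z\|\le3+11\varepsilon^2\le4$. The true precision form is
$$
y_a^2+\|s\|^2+\big((y_v-\bar s)/\varepsilon-y_a\big)^2+\big((y_b-\bar s)/\varepsilon\big)^2.
$$
Its norm is at most $5/\varepsilon^2$, so $\kappa=20/\varepsilon^2$ is valid. The residual formulas above give $K^\circ\preceq(1+5+9)K^*$, so $\beta=15$ is valid. Windows at least four steps apart are independent, so $\mu\le7$.

*Higher orders.* Place all coefficients at lag $P$. The truth and the initial model then consist of $P$ independent interleaved copies of the first-order process. Smoothing treats the copies separately, and expected cross-moments between copies vanish. By induction, population EM retains this form and reproduces the first-order iterates. ∎

For $\rho=0.75$, a value used in the experiments of [1], the theorem applies with $N=45$.

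**Corollary 2 (order of the threshold).** There are absolute constants $c_1,c_2>0$ with the following property. Let $P=\alpha=1$ and $\rho\ge1/2$. Consider all $N$-node pairs $(\theta^*,C_0)$ with $\mu\le7$ that satisfy A2 with $\beta=15$ and a given $\kappa$.

- If $\delta\min\{N,\kappa\}\le c_1$, population EM converges to the truth for every pair.
- If $\delta\min\{N,\kappa\}\ge c_2$, it fails for some pair.

*Proof.* Combine Theorems 1 and 2 for the first statement, and use Theorem 3 for the second. ∎

Discarding the old topology and restarting from mean imputation does not remove the difficulty.

**Theorem 4 (inconsistency from the standard start).** There is $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0)$ and all sufficiently large $N$. There are a stable VAR(1) model with $A^*_{bv}>1$ and an integer $k_1$ such that population EM, with $\alpha=1$ and the mean-imputation start, has
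$$
A_{bv}<0\qquad\text{at every iteration }k\ge k_1.
$$
Almost surely, the same holds for Procedure 1 for all large $T$.

*Proof.* See Appendix B. ∎

In that proof, the first imputation creates an artificial correlation of order $\sqrt\delta$ with the wrong sign. Later iterations amplify it until the model lies below the barrier of Lemma 4.

**Remark 2.** These traps require temporal dependence. For $P=0$, moving $C$ along the straight line to $C^*$ moves every relative eigenvalue of every received submatrix toward $1$. Hence $F$ decreases along that line.

**Remark 3.** The failures are algorithmic, since $\theta^*$ is always the unique global minimum of $F$. The sets $\{F<f\}$ shrink to $\theta^*$ as $f\downarrow0$. The proof of Lemma 1(c) therefore shows that EM remains consistent at every missing rate when started from a consistent estimator, such as one based on corrected moments [8], [9].

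## VI. Conclusions

The convergence of exact joint reconstruction and refitting has a threshold of order $\delta\min\{N,\kappa\}\asymp1$, in the sense of Corollary 2. Below it, the loop identifies the parameters and the optimal reconstructions. Above it, even an exact warm start can preserve a false edge forever. No missing rate is small enough to make the mean-imputation start reliable for all models.

The constants have not been optimized, and the finite-record statements are asymptotic in $T$. For $P>1$, the failure is proved only for population EM. Noisy received samples and the exact threshold for the mean-imputation start remain open.

## Appendix A. Proof of Lemma 1

(a) We use the uniform ergodic theorem [19]: averages of a stationary ergodic sequence of continuous functions on a compact set converge uniformly almost surely, provided the supremum norm is integrable. The pair formed by the signal and the mask is ergodic, and $\ell$ has exponential tails.

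On a compact subset of $\mathcal C$, Lemma 3 bounds $\Sigma_C$ and $K_C$ polynomially in $\ell$. Hence $\|\Psi_t\|$ is at most a polynomial in $\ell$ times $1+\|\text{segment}\|^2$.

On a compact subset of $\Theta$, the covariance of a segment given its first $P$ snapshots has eigenvalues between a positive constant and $e^{O(\ell)}$. The log-determinants in $\Lambda$ are therefore $O(\ell^2)$. The quadratic form for the received entries is at most the complete-data form, which is $O(\|\text{segment}\|^2)$.

These bounds are integrable, and the joining windows contribute $o(1)$. This proves convergence and continuity.

Given the mask, $\mathbb E\Lambda$ is a divergence and is nonnegative. Keeping only segments with $\ell=1$ gives
$$
F(\theta)\ge\pi\big(J(\theta;C^*)-J(\theta^*;C^*)\big).
$$
Since $C^*\succ0$, the right side has compact sublevel sets and vanishes only at $\theta^*$.

(b) Put $\theta_0=\theta(C)$. Jensen's inequality gives the EM inequality [3],
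$$
F_T(\theta)-F_T(\theta_0)\le J(\theta;\Phi_T(C))-J(\theta_0;\Phi_T(C)).
$$
By (a), it also holds for $F$ and $\Phi$.

For $0<\tau\le1$, the model $\theta_\tau=\theta((1-\tau)C+\tau\Phi(C))$ uniquely minimizes
$$
(1-\tau)J(\cdot\,;C)+\tau J(\cdot\,;\Phi(C)).
$$
Since $\theta_0$ minimizes the first term, $J(\theta_\tau;\Phi(C))<J(\theta_0;\Phi(C))$ unless $\theta_\tau=\theta_0$. The sample case is identical.

(c) Choose $f$ with $f_0:=F(\theta^\circ)<f<\inf_{\mathcal H}F$. Let $\mathcal U$ be the component of $\{F<f\}$ containing $\theta^\circ$. It is open, has compact closure, and lies on one side of $\mathcal H$. On its boundary, $F=f$. The minimum of $F$ over its closure is therefore attained in the interior.

By (b), the EM iterates are joined by a continuous path on which $F$ never exceeds its initial value. Such a path cannot leave $\mathcal U$.

For large $T$, we have $|F_T-F|<(f-f_0)/4$ on the closure of $\mathcal U$. Both arguments then apply to $F_T$, for every stable start in $\mathcal U\cap\{F<(f+f_0)/2\}$. ∎

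## Appendix B. Proof of Theorem 4

**Step 1: The model and its barrier.** Let $s_1,\dots,s_n,h,\xi_a,\xi_b$ be independent standard normals. Define $Z$ by
$$
y_v=\bar s+\varepsilon h,\qquad y_a=y_v+\frac{h+\xi_a}{\sqrt2},\qquad y_b=y_v+\frac{h+\xi_b}{\sqrt2}.
$$
For $\varepsilon>0$, this is a layered model with $A^*_{bv}=1+1/(\sqrt2\,\varepsilon)$.

Take $c=0$ and $\sigma=1$ in Lemma 4(b). For small $\varepsilon$, the eigenvalues of $\Xi^*$ lie between positive absolute constants. The partial covariance of its first two coordinates tends to $-1/2$ as $\varepsilon\to0$, uniformly in $n$. Thus $L$ and $\eta$ can be chosen as absolute constants. For some absolute $f>0$,
$$
F(\theta)\ge f\qquad\text{whenever }A_{bv}=0,\ \rho\ge1/2,\text{ and }\varepsilon\text{ is small}.\tag{5}
$$
By Lemma 1(a) and (c), it suffices to find one population iterate with $F<f$ and $A_{bv}<0$.

**Step 2: Reduction to four variables.** The initial model is layered. Its law for $Z$ is invariant under permutations of the shares and under exchanging $y_a$ with $y_b$.

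EM preserves these properties. It smooths each $Z[t]$ separately, and the window moments contain all smoothed moments of $Z$ except that of $y_ay_b$. The refit keeps those moments and determines the remaining one by conditional independence.

Introduce
$$
g_a=y_a-y_v,\qquad g_b=y_b-y_v,\qquad e=(\bar s-y_v)/\sqrt\delta,\qquad U=(g_a,g_b,y_v,e).
$$
Under each iterate, the component of $s$ orthogonal to the all-ones vector is independent of $U$ and isotropic, with some variance $\varsigma^2$. Initially, and under the truth, $\varsigma^2=1$.

Suppose that $j$ shares are missing, with $0<j<n$. The received shares are equivalent to $n-j-1$ contrasts independent of $U$, together with
$$
\bar s+\sqrt{j/(n-j)}\,\zeta,
$$
where $\zeta$ is the unit contrast between received and missing shares. There are also $j-1$ contrasts among the missing shares.

We will use the following observation twice:

> (∗) If the true covariance is at most $c'\ge1$ times the model covariance, then the expected smoothed second moment is also at most $c'$ times the model covariance, for every mask.

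Indeed, the conditional mean is linear in the data, and the conditional covariance does not depend on them.

Fix $\delta$, $\varepsilon$, and a number of iterations. Counting contrasts, and applying (∗) to $\zeta$, gives
$$
\varsigma_+^2=\rho+\delta\varsigma^2+O(1/n).
$$
Also, $j/n\to\delta$ in probability. By induction and bounded convergence, $\varsigma^2=1+O(1/n)$, and the covariance of $U$ converges to the iterates of a *limit recursion*.

In that recursion, each of $y_a,y_v,y_b$ is received with probability $\rho$, and $\bar s$ is measured with independent noise of variance $\delta/\rho$. Its iterates are positive definite, because all three nodes can be missing. They are continuous in $\varepsilon$ at $0$. We analyze the recursion at $\varepsilon=0$, where the true value of $e$ is zero.

**Step 3: The recursion for small $\delta$.** Under the current model, put
$$
V=\operatorname{Var}e,\qquad r=\frac{\operatorname{Cov}(g_a,e)}{\sqrt V},\qquad r'=\frac{\operatorname{Cov}(y_v,e)}{\sqrt V},\qquad q=r^2.
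$$
By (3), the first iterate has
$$
V=4+O(\delta),\qquad r=\sqrt\delta+O(\delta),\qquad r'=-\sqrt\delta+O(\delta).\tag{6}
$$
It also satisfies
$$
\operatorname{Var}g_a=1+O(\delta),\qquad \operatorname{Var}y_v=1+O(\delta),\qquad \operatorname{Cov}(g_a,y_v)=O(\delta).\tag{7}
$$

Assume (7), $V\le5$, $q\le1/2$, and $|r'|\le2\sqrt\delta$. Conditional independence gives $\operatorname{Cov}(g_a,g_b)=q+O(\delta)$. The model covariance of $(g_a,g_b,y_v,e/\sqrt V)$ then has eigenvalues between positive absolute constants.

By (∗), masks missing any of $y_a,y_v,y_b$ contribute $O(\delta)$ to the moments in these coordinates. In particular, (7) holds at the next iterate with an absolute constant.

For the remaining mask, $g_a,g_b,y_v$ are known. We also observe $z=e+\text{noise}$, with noise variance $1/\rho$. Under the truth, $z$ is independent of $(g_a,g_b,y_v)$. Before $z$ is used, the model assigns $e/\sqrt V$ the conditional mean and variance
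$$
m=\frac{r(g_a+g_b)}{1+q}+r'y_v,\qquad W=\frac{1-q}{1+q},
$$
up to $O(\delta)$ errors in the coefficients.

With $G=VW/(1+VW)$, the smoothed mean is $(1-G)m+Gz/\sqrt V$ and the smoothed variance is $(1-G)W$, to the same accuracy. Under the truth,
$$
\operatorname{Var}(g_a+g_b)=3,\qquad \operatorname{Cov}(g_a,g_a+g_b)=3/2.
$$
Define
$$
\chi=\frac{3}{2(1+q)},\qquad H=1+(\chi-1)\frac{2q}{1+q}+2VW^2\ge1.
$$
Taking true second moments and renormalizing yields
$$
\frac{V_+}{V}=\frac{H}{(1+VW)^2}+O(\delta),\qquad
r_+=\frac{\chi r}{\sqrt H}+O(\delta),\qquad
r'_+=\frac{r'}{\sqrt H}+O(\delta).\tag{8}
$$
All constants here are absolute. For small $\delta$, the last relation preserves $|r'|\le2\sqrt\delta$ over $O(\log(1/\delta))$ iterations.

**Step 4: The artificial correlation grows.** Fix a small $\omega\in(0,1/4)$.

Over any fixed number of iterations, (6) and (8) show that $r/\sqrt\delta$ has a positive limit as $\delta\to0$. The limit of $V$ follows
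$$
V_+=V\,\frac{1+2V}{(1+V)^2},
$$
which decreases to zero. We can therefore fix $k_0$ and $c_0>0$ such that, for all small $\delta$, iteration $k_0$ has
$$
V<\frac{\omega}{12}e^{-4/\omega},\qquad r\ge c_0\sqrt\delta.
$$

From then on, suppose that $q\le1/2-\omega$ and $V\le\omega/6$. Then $\chi\ge1+2\omega/3$ and $H\le\chi+\omega/3$, so $\chi^2/H\ge1+\omega/3$. Since $\delta=o(r)$, relation (8) gives
$$
r_+\ge(1+\omega/8)\,r.
$$
This phase therefore lasts $O(\log(1/\delta))$ iterations, and its values of $q$ sum to at most $4/\omega$.

Moreover, $H\le1+q+2VW$, so $V_+/V\le1+q+O(\delta)$. Thus $V$ grows by a total factor of at most $e^{4/\omega+o(1)}$ and remains below $\omega/6$. The phase must end at an iteration $k_1$ with $q>1/2-\omega$.

There is no appreciable overshoot, because for $q\le1/2$ relation (8) gives
$$
q_+\le\frac{9q}{4(1+3q-q^2)}+O(\delta)\le\frac12+O(\delta).
$$

**Step 5: The iterate is trapped.** For small $\delta$, iteration $k_1$ has $r>0$, $|q-1/2|\le\omega$, and $V\le\omega/6$. Regressing $y_b=y_v+g_b$ on $(y_v,e)$ gives
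$$
A_{bv}=O(1)-\frac{r+o(1)}{\sqrt{V\delta}}<0.
$$

The model covariance of $(g_a,g_b,y_v,z)$ differs from the well-conditioned true covariance by $O(\sqrt\omega+\delta)$. The corresponding divergence is $O(\omega+\delta^2)$. Choose $\omega$, and then $\delta_0$, so that it is below $f/2$ for all $\delta<\delta_0$.

Fix such a $\delta$. By continuity over the $k_1$ iterations, both strict inequalities persist for a sufficiently small $\varepsilon>0$. Fix this $\varepsilon$ and let $n\to\infty$.

In Lemma 4(a), reveal $y_a,y_v,y_b$ in addition to the received shares. The received contrasts contribute at most $n\varphi(\varsigma^2)/2=O(1/n)$. The remaining divergence is bounded, uniformly over masks, by that of $(U,\zeta)$. It therefore converges to the divergence of $(g_a,g_b,y_v,z)$ just estimated.

For all large $n$, we conclude that $F(\theta_{k_1})<f$ and $A_{bv}<0$. Together with (5) and Lemma 1, this proves the theorem. ∎
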